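# Spatially Controlled Relay Beamforming: The Optimal Mobility Gain and the Price of Myopia

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $R$ speed-limited beamforming relays that move through a Gaussian shadowing field and observe the channel only where they stand. Kalogerias and Petropulu proposed a myopic motion policy for this system. We study the best long-run average SINR over all causal policies. We assume constant path loss, a workspace containing a disc of radius $v\gamma$, and no minimum separation between relays. Here $v$ is the distance a relay can cover per slot, and $\gamma\ge1$ is the correlation time in slots. Let $\beta$ be the correlation distance and $\varepsilon=v\gamma/\beta$.

We determine the optimal gain in dB over static relays for all $v,\beta,\gamma,R$, up to factors that depend only on the remaining channel parameters. For $\varepsilon\le1$, one relay gains $\varepsilon\sqrt{1+\log\min\{\gamma,1/\varepsilon\}}$, while two or more gain $\min\{\sqrt\varepsilon,\varepsilon\sqrt{R\gamma}\}$. For $\varepsilon\ge1$, the gain is $\sqrt{1+\log\min\{R\gamma,\varepsilon\}}$. In the plane, with $R,v,\beta$ fixed and $\gamma\to\infty$, we find the optimal SINR up to a factor $1+o(1)$, and it diverges. The myopic policy gains at most $O(\sqrt{1+\log R})$ dB, uniformly in $v,\beta,\gamma$. In that limit it therefore achieves a vanishing fraction of the optimum, even in dB.

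**Keywords.** Mobile Relay Beamforming, Network Mobility Control, Spatiotemporal Gaussian Fields, Partially Observed Stochastic Control, Myopic Policies.

## 1 Introduction

Shadowing is correlated in space and in time, so a mobile relay can use past measurements to decide where to go. Kalogerias and Petropulu [1], following [2], formulated this as a sequence of 2-stage stochastic programs. In each slot, every relay moves to the reachable point with the highest predicted contribution to the next Signal-to-Interference+Noise Ratio (SINR). They proved that this rule is optimal for one step. They also argued that its expected SINR is approximately nondecreasing in time when the correlation time is large. Later work applied predictive control to relay selection [3] and used reinforcement learning to look further ahead [4].

These works leave two basic questions open. How much can mobility gain in the long run? And how much of that gain does the myopic rule collect? The underlying control problem is partially observed and has an infinite-dimensional state.

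Related theory exists for time-varying Gaussian process bandits [5–7], which have the same temporal dynamics. There the learner may jump anywhere in a fixed domain, and the upper bounds assume differentiable sample paths. Exponentially correlated shadowing is not differentiable, and here the speed limit decides which part of the field matters. It is also known that selecting the best of $n$ log-normal links gains order $\sqrt{\log n}$ dB [8], that a single swimmer can mistake temporal change for a spatial gradient [9], and that greedy search can be arbitrarily poor on constructed instances [10]. We are not aware of earlier matching bounds for the relay problem, or of a bound on the long-run gain of its myopic policy.

We work under Assumptions 1 and 2 below (a large workspace and constant path loss) and prove three results.

First, Theorem 1 gives the order of the optimal gain for every speed, correlation distance, correlation time $\gamma\ge1$ and number of relays. It shows that *slow relays need a partner*. When $1/\gamma\le\varepsilon\le1/2$, the gain of one relay has order $\varepsilon\sqrt{\log(1/\varepsilon)}$, and that of two has order $\sqrt\varepsilon$. Further relays do not improve the order. The one-step problem of [1] splits into separate problems, one per relay, whereas our two-relay policy coordinates the measurements.

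Second, Theorem 2 gives the exact asymptotics of the optimal SINR when many independent locations can be tested and the correlation time is not too short. An explicit search-and-hold policy attains it.

Third, Theorem 3 shows that *the myopic gain is bounded* for a fixed number of relays, however fast they move and however slowly the channel changes.

*Notation.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm, and $\chi$ is a standard Gaussian variable or vector. Positive constants $c,C$ may change from line to line. They depend only on the channel constants $(\eta,\sigma_\xi,\kappa,\rho_S,\rho_D)$ of Section 3, and never on $v,\beta,\gamma,R$ or the policy. We write $x\asymp y$ if $cy\le x\le Cy$.

## 2 System Model

A source reaches a destination through $R$ amplify-and-forward relays. In slot $t\ge1$, relay $i$ is at $p_i(t)\in\mathcal S\subseteq\mathbb R^2$. With optimal beamforming weights under a total relay power budget, the SINR at the destination is [1, Section 4.3]

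$$V(t)=\sum_{i=1}^R\frac{\mathrm{SNR}_{S,i}(t)\,\mathrm{SNR}_{D,i}(t)}{1+\mathrm{SNR}_{S,i}(t)+\mathrm{SNR}_{D,i}(t)}.\tag{2.1}$$

Here $\mathrm{SNR}_{S,i}$ is the signal-to-noise ratio of the link from the source to relay $i$. Similarly, $\mathrm{SNR}_{D,i}$ is that of the link from relay $i$ to the destination, evaluated at the full relay budget.

Both are measured in every slot and shared among the relays. Let $\mathscr F_t$ be generated by the measurements up to slot $t$ and an independent random seed. A *policy* has deterministic initial positions and chooses $\mathscr F_t$-measurable positions $p_i(t+1)\in\mathcal S$ with

$$|p_i(t+1)-p_i(t)|\le v .$$

**Assumption 1 (Workspace).** *The set $\mathcal S$ is closed and convex, and contains a disc of radius $v\gamma$. It may be the whole plane. Relays may share a position.*

## 3 Spatiotemporal Wireless Channel Modeling

### 3.1 Gaussian Modeling in the dB Domain

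We use the per-node model of [1, Section 3.1]. With $\varsigma=\log(10)/10$,

$$\mathrm{SNR}_{S,i}(t)=\rho_S\exp\big(\varsigma[X_S(p_i(t),t)+\xi_{S,i}(t)]\big),$$

and likewise for $D$. The multipath terms $\xi$ are i.i.d. $\mathcal N(0,\sigma_\xi^2)$, with $\sigma_\xi>0$, and are independent of the shadowing.

The shadowing fields $X_S,X_D$ on $\mathbb R^2\times\mathbb Z$ are centered, jointly Gaussian and continuous in space. Each has covariance

$$\eta^2\exp(-|p-q|/\beta-|t-s|/\gamma),\qquad \eta>0,\quad\gamma\ge1 .$$

Their cross-covariance is $\kappa\in[0,1)$ times this function.

**Assumption 2 (Constant Path Loss).** *The median values $\rho_S,\rho_D>0$ do not depend on position.*

This is the far-field idealization. It isolates the gain that comes from learning the shadowing.

### 3.2 A Normal Form

From now on, distance is measured in units of $\beta$. Put

$$a=v/\beta,\qquad \varepsilon=a\gamma,\qquad \varphi=e^{-1/\gamma},\qquad g=\lceil\gamma\rceil,\qquad n=\max\{1,\min\{R\gamma,R\varepsilon,\varepsilon^2\}\}.$$

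Note that $g\le2\gamma$ and $1-\varphi^2\asymp1/\gamma$. Roughly, $n$ counts the independent locations that can be both tested and reached within one correlation time.

Normalizing $X_S+X_D$ and $X_S-X_D$ gives two independent fields $Z=(Z^1,Z^2)$, each with covariance $\varphi^{|t-s|}e^{-|p-q|}$. Relay $i$ observes $Y_i(t)=Z(p_i(t),t)+\text{noise}$. The two noise coordinates are independent Gaussians with variances

$$\nu_1^2=\frac{\sigma_\xi^2}{\eta^2(1+\kappa)},\qquad \nu_2^2=\frac{\sigma_\xi^2}{\eta^2(1-\kappa)}.$$

Let $\lambda=\varsigma\eta\sqrt{(1+\kappa)/2}$, $\lambda'=\varsigma\eta\sqrt{(1-\kappa)/2}$, $\rho=\sqrt{\rho_S\rho_D}$, and define $y_*$ by $e^{\lambda'y_*}=\sqrt{\rho_D/\rho_S}$. The $i$-th term of (2.1) is $r(Y_i(t))$, where

$$r(y)=\Big[2\rho^{-1}e^{-\lambda y_1}\cosh(\lambda'(y_2-y_*))+\rho^{-2}e^{-2\lambda y_1}\Big]^{-1}.$$

Let $f(z)=\mathbb E\,r(z+\text{noise})$, so that $\mathbb E V(t)=\sum_i\mathbb E f(Z(p_i(t),t))$. Differentiating $r$ and averaging gives

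$$f>0,\qquad \lambda f\le\partial_1f\le2\lambda f,\qquad|\nabla f|+|\nabla^2f|\le Cf.\tag{3.1}$$

In particular, $\log f$ is Lipschitz. The convolution of two symmetric unimodal functions is largest at zero, so

$$f(z)\le C_\star e^{\lambda z_1},\qquad C_\star=\frac\rho2\,e^{\varsigma^2\sigma_\xi^2/4}\,\mathbb E\,\mathrm{sech}\big(\varsigma\sigma_\xi\chi/\sqrt2\big).\tag{3.2}$$

By dominated convergence, the ratio of the two sides tends to $1$ as $z_1\to\infty$ and $z_2\to y_*$.

### 3.3 What Moving Relays Can Learn

Given $\mathscr F_s$, the fields $Z^1,Z^2$ are independent and Gaussian. Their means and covariances are given by the usual regression formulas, evaluated on the realized trajectories. This follows by induction on $s$, since each position is determined by earlier data.

Let $A(s)$ be the area of the union of the unit discs centered at all relay positions in slots $\max\{1,s\},\dots,s+g$. It is zero if $s+g<1$. Put

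$$\bar A_N=\frac1N\sum_{s=1-g}^N\mathbb EA(s)\ \ge\ \pi.$$

Let $\mathcal N_i(t,u)$ count the squares $Q$ of the unit grid that relay $i$ visits in the slots $[t-g,t]$ and that satisfy $\sup_{Q\times[t-g,t]}|Z|>u$. Time intervals always consist of integers.

**Lemma 1 (Adaptive Sampling).** *Let $\vartheta(u)=(1+u)^{15}e^{-u^2/2}$. For every policy and all $i,t,N$ and $u\ge0$,*

$$\mathbb E\,\mathcal N_i(t,u)\le Cn\,\vartheta(u),\qquad \frac1N\sum_{t=1}^N\mathbb E\,\mathcal N_i(t,u)\le C\bar A_N\,\vartheta(u).$$

*Proof.* See Appendix A.

For $s\in[t-g,t]$, the event $|Z(p_i(s),t)|>u$ implies $\mathcal N_i(t,u)\ge1$. Integrating the tail above $2\sqrt{\log n}$ gives, for each $k>0$,

$$\mathbb E\,e^{k|Z(p_i(s),t)|}\le C_k\,e^{2k\sqrt{\log n}}.\tag{3.3}$$

Time averages over $t\le N$ satisfy the same bound with $\bar A_N$ in place of $n$.

**Lemma 2 (Predictability of Spatial Differences).** *Fix deterministic admissible trajectories, $l\in\{1,2\}$ and $s\le t$. Let $\Pi_s$ be the $L^2$ projection onto the span of the $l$-th coordinates of all observations up to slot $s$. Then*

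$$\big\|\Pi_s\big(Z^l(p,t)-Z^l(q,t)\big)\big\|_2\le C\varphi^{t-s}\Delta(|p-q|),$$

*where*

$$\Delta(\delta)=\begin{cases}\min\{\sqrt\delta,\ \delta\sqrt{R\gamma}\},&R\ge2,\\ \min\{\sqrt\delta,\ \delta\sqrt\gamma,\ \varepsilon+\delta\},&R=1.\end{cases}$$

*Proof.* See Appendix A.

The term $\varepsilon+\delta$ is the cost of being alone. A single relay must compare two places at different times, and the field changes in between.

## 4 Long-Horizon Spatial Control

### 4.1 Formulation

The long-run SINR per relay of a policy, and its *gain*, are

$$J=\limsup_{N\to\infty}\frac1{NR}\sum_{t=1}^N\mathbb EV(t),\qquad G=\log\frac J{J_0}.$$

Here $J_0=\mathbb Ef(\chi)$ is the value for static relays. The gain in dB is $G/\varsigma$. Let $J^*$ and $G^*$ be the suprema over all policies.

### 4.2 The Optimal Gain

**Theorem 1 (Optimal Mobility Gain).** *Under Assumptions 1 and 2, for all $v,\beta>0$, $\gamma\ge1$ and $R\ge1$,*

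$$G^*\asymp\begin{cases}\varepsilon\sqrt{1+\log\min\{\gamma,1/\varepsilon\}},&\varepsilon\le1,\ R=1,\\[3pt] \min\{\sqrt\varepsilon,\ \varepsilon\sqrt{R\gamma}\},&\varepsilon\le1,\ R\ge2,\\[3pt] \sqrt{1+\log\min\{R\gamma,\varepsilon\}},&\varepsilon\ge1.\end{cases}$$

*Proof.* See Appendix B.

Each order is attained by a policy that repeats a cycle of $O(\gamma)$ slots and uses only that cycle's measurements.

- A slow single relay oscillates and demodulates its measurements, as in extremum seeking [11]. It then shifts to the better side and repeats at a quarter of the amplitude. Each of $K$ scales contributes order $\varepsilon/\sqrt K$.
- Two or more slow relays measure two points simultaneously. This cancels the common temporal fluctuation. All relays then move to the better point.
- Fast relays divide a list of locations among themselves and gather at the best one.

### 4.3 Exact Asymptotics

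**Theorem 2 (Search-and-Hold Is Asymptotically Optimal).** *Under Assumptions 1 and 2, let $v,\beta,\gamma,R$ vary so that $n\to\infty$ and $\gamma\ge(\log n)^6$. Then*

$$J^*=(1+o(1))\,C_\star\exp\Big(\varsigma\eta\sqrt{(1+\kappa)\log n}\Big),$$

*with $C_\star$ as in (3.2). An explicit search-and-hold policy attains this value.*

*Proof.* See Appendix B.

For example, take $\mathcal S=\mathbb R^2$, fix $R,v,\beta$, and let $\gamma\to\infty$. Then $n/\gamma$ is eventually constant, and

$$10\log_{10}J^*=\eta\sqrt{(1+\kappa)\log\gamma}+10\log_{10}C_\star+o(1).\tag{4.1}$$

### 4.4 The Price of Myopia

The myopic policy of [1] chooses $p_i(t+1)$ to maximize $\mathbb E[f(Z(p,t+1))\mid\mathscr F_t]$ over the reachable points $p$. The relay can always stay still or undo its last move. With $p_i(0)=p_i(1)$, the policy therefore satisfies

$$\mathbb E[f(Z(p_i(t+1),t+1))\mid\mathscr F_t]\ \ge\max_{q\in\{p_i(t),\,p_i(t-1)\}}\mathbb E[f(Z(q,t+1))\mid\mathscr F_t].\tag{4.2}$$

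So does its version with a finite symmetric set of moves that includes staying still.

**Theorem 3 (The Myopic Gain Is Bounded).** *Under Assumptions 1 and 2, every policy that satisfies (4.2) for all $i$ and $t$ has*

$$G\le C\sqrt{1+\log R},$$

*uniformly in $v,\beta>0$ and $\gamma\ge1$.*

*Proof.* See Appendix C.

Together with (4.1), this gives $G/G^*=O(1/\sqrt{\log\gamma})$ for the myopic policy in the plane, with $R,v,\beta$ fixed.

The proof balances two estimates. Since a myopic relay can always step back, each new piece of ground it explores produces an expected improvement. Its accumulated improvement is thus essentially proportional to the explored area. By Lemma 1, however, the SINR available in that area grows more slowly than any power of it. The area explored per correlation time must therefore be bounded.

**Remark 1.** Suppose the known path losses vary by at most $\theta$ dB over $\mathcal S$. Since $\log r$ is Lipschitz, $J^*$ changes by a factor between $e^{-C\theta}$ and $e^{C\theta}$. Theorem 2 therefore persists when $\theta\to0$. ■

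**Remark 2.** The constants in Theorems 1 and 3 are not optimized. The results do not show that the myopic policy is poor at moderate parameter values, such as those simulated in [1]. ■

## 5 Conclusions

For constant path loss and a large workspace, we have determined the optimal long-run gain of spatially controlled relay beamforming up to constants, and exactly in the regime of Theorem 2. For slow relays, a second relay can change the order of the gain. In slowly varying channels, planning beyond the next slot is necessary to approach the optimum. The sharp constants for $\varepsilon\le1$, and the order of the myopic gain in that range, remain open.

## 6 Appendices

We use three standard facts.

**Borell–TIS inequality** [12]. A centered, continuous Gaussian process on a compact set, with variances at most $\sigma^2$, satisfies $\mathbb P(\sup X>\mathbb E\sup X+y)\le e^{-y^2/(2\sigma^2)}$ for $y>0$.

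**Dyadic chaining** [12]. Let $X$ be continuous on a subset of a ball of radius $\varrho$ in $\mathbb R^d$, $d\le3$. Suppose that $\mathbb Ee^{x(X(p)-X(q))}\le e^{x^2\Delta(|p-q|)^2/2}$ for all real $x$, with $\Delta$ nondecreasing. For $0<\delta_0\le\varrho$, chaining along nets of mesh $2^{-k}\delta_0$ gives

$$\Big\|\sup_{p,q}|X(p)-X(q)|\Big\|_2\le C\Delta(2\varrho)\sqrt{1+\log\tfrac\varrho{\delta_0}}+C\sum_{k\ge0}\Delta(2^{-k}\delta_0)\sqrt{1+k+\log\tfrac\varrho{\delta_0}}.\tag{6.1}$$

**Kernels** [13]. Askey's function $k_\theta(x)=(1-|x|/\theta)_+^2$ is positive definite on $\mathbb R$ and on $\mathbb R^2$. The kernel $e^{-|x|}$ on $\mathbb R^2$ has spectral density $\hat k(\omega)=(2\pi)^{-1}(1+|\omega|^2)^{-3/2}$.

### 6.1 Appendix A: Proofs / Section 3

#### 6.1.1 Proof of Lemma 1

**Step 1.** *Counting squares.*

Suppose the unit discs around a finite set cover area $A$. A maximal $2$-separated subset has at most $A/\pi$ points. Hence at most $C\ell^2A$ grid squares lie within distance $\ell\ge1$ of the set.

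A unit disc centered at distance $h$ from an existing center adds area at most $\pi\min\{1,h\}$. Thus

$$A(s)\le CR(1+\min\{\gamma,\varepsilon\}).$$

In particular, $\mathcal N_i(t,u)\le C\min\{1+\varepsilon^2,A(t-g)\}\le Cn$. This proves the lemma for bounded $u$, so we may assume that $u$ is large.

**Step 2.** *A finite-range decomposition.*

Let $\Theta,\Theta'$ be i.i.d. with density $\theta^2e^{-\theta}/2$ on $(0,\infty)$. Direct integration gives $e^{-|x|}=\mathbb Ek_\Theta(x)$ and $\mathbb E\Theta^{-1}=1/2$. We may therefore realize $Z$ as a sum $\sum_{j\ge1}Z_j$ of independent Gaussian fields. The two coordinates of $Z_j$ are independent, with covariance

$$\mathbb E\Big[k_\Theta(p-q)\,k_{\Theta'}\big((t-s)/\gamma\big)\,\mathbf 1\{(j-1)u<\max(\Theta,\Theta')\le ju\}\Big].$$

The field $Z_j$ has range $ju$ in space and $ju\gamma$ in time.

Put $w_j=\mathbb P(\max(\Theta,\Theta')>(j-1)u)$. Then $w_1=1$ and $w_j\le Ce^{-(j-1)u/2}$. Each coordinate of $U=Z_j/\sqrt{w_j}$ has variance at most $1$, and increment variance at most $2(|p-q|+|t-s|/\gamma)$. For the latter, use $1-k_\theta(x)\le2|x|/\theta$ and the negative correlation between $\Theta^{-1}$ and the event defining $w_j$. By (6.1), the sum converges locally uniformly.

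For $x\ge1$, cover $Q\times[t-g,t]$ by $Cx^{12}$ boxes of diameter at most $x^{-4}$ in the coordinates $(p,t/\gamma)$. By (6.1) and Borell–TIS, the oscillation of $U$ on a box exceeds $C/x$ with probability at most $Ce^{-x^2/2}$. At a single point, $\mathbb P(|U|>y)\le e^{-y^2/2}$. A union bound gives

$$\mathbb P\Big(\sup_{Q\times[t-g,t]}|Z_j|>x\sqrt{w_j}\Big)\le Cx^{12}e^{-x^2/2}.\tag{6.2}$$

**Step 3.** *Approaching a square is independent of its contents.*

Fix $j$, and put $\ell=ju$ and $t'=t-(\lceil\ell\rceil+1)g$. Let

$$H_Q=\{(p,s):\operatorname{dist}(p,Q)<\ell,\ t'\le s\le t\}.$$

Let $E_Q$ be the event that some relay enters $H_Q$ and that

$$\operatorname{dist}\big(p_i(\max\{1,t'\}),Q\big)\le a(t-t').$$

This event occurs whenever relay $i$ visits $Q$ in $[t-g,t]$.

To decide whether $E_Q$ occurs, it suffices to run the policy until the first entry into $H_Q$, or until slot $t$. No observation inside $H_Q$ is needed. By the finite range of $Z_j$, the event $E_Q$ is therefore independent of $Z_j$ on $Q\times[t-g,t]$. By Step 1,

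$$\sum_Q\mathbf 1_{E_Q}\le C\ell^2\min\Big\{1+\varepsilon^2,\ \sum_{k=1}^{\lceil\ell\rceil+1}A(t-kg)\Big\}.$$

This is at most $C\ell^3n$. The average of its expectation over $t\le N$ is at most $C\ell^3\bar A_N$.

**Step 4.** *Summation.*

Put $x_1=u-1/u$, and $x_j=ju$ for $j\ge2$. For large $u$ we have $\sum_jx_j\sqrt{w_j}\le u$. So $\sup|Z|>u$ forces $\sup|Z_j|>x_j\sqrt{w_j}$ for some $j$. By (6.2) and Step 3,

$$\mathbb E\,\mathcal N_i(t,u)\le Cn\sum_{j\ge1}(ju)^3x_j^{12}e^{-x_j^2/2}\le Cn\,\vartheta(u).$$

The averaged bound follows in the same way. ■

#### 6.1.2 Proof of Lemma 2

Replacing $t$ by $s$ divides every relevant covariance by $\varphi^{t-s}$, so assume $t=s$. Let $\delta=|p-q|$ and $D=Z^l(p,s)-Z^l(q,s)$. First, $\|\Pi_sD\|_2\le\|D\|_2\le\sqrt{2\delta}$.

Next, the covariance of $D$ with $Y^l_i(k)$ has absolute value at most $\varphi^{s-k}\delta$. The covariance matrix of the observations dominates $\nu_l^2I$. Hence

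$$\|\Pi_sD\|_2^2\le\frac{R\delta^2}{\nu_l^2(1-\varphi^2)}\le CR\gamma\delta^2.$$

Now let $R=1$, with trajectory $p_1,\dots,p_s$. The covariance of $D$ with $Y^l(k)$ is $c_k=\varphi^{s-k}e_k$, where

$$e_k=e^{-|p-p_k|}-e^{-|q-p_k|},\qquad |e_k|\le\min\{1,\delta\},\qquad|e_{k+1}-e_k|\le2a.$$

Take any real combination $W=\sum_kw_kY^l(k)$. Define $\Phi=(\varphi^{|k-k'|})_{k,k'}$ and the vectors $w_\omega=(w_ke^{\mathrm i\omega\cdot p_k})_k$ and $c_\omega=(c_ke^{\mathrm i\omega\cdot p_k})_k$. Then

$$\operatorname{Var}W\ge\int w_\omega^*\Phi w_\omega\,\hat k(\omega)\,d\omega,\qquad \operatorname{Cov}(D,W)^2=|c_\omega^*w_\omega|^2\le(w_\omega^*\Phi w_\omega)(c_\omega^*\Phi^{-1}c_\omega).$$

The inverse of the autoregressive covariance satisfies

$$h^*\Phi^{-1}h=|h_1|^2+(1-\varphi^2)^{-1}\sum_{k<s}|h_{k+1}-\varphi h_k|^2.$$

For $h=c_\omega$ with $|\omega|\le1$,

$$|h_{k+1}-\varphi h_k|\le|c_{k+1}-\varphi c_k|+a|c_k|\le\varphi^{s-k-1}(3a+2\delta/\gamma).$$

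Thus $c_\omega^*\Phi^{-1}c_\omega\le C(\varepsilon+\delta)^2$. Integrating over $|\omega|\le1$ gives $\operatorname{Cov}(D,W)^2\le C(\varepsilon+\delta)^2\operatorname{Var}W$, which is the remaining bound. ■

### 6.2 Appendix B: Proofs / Sections 4.2 and 4.3

#### 6.2.1 Proof of Theorem 1: Upper Bounds

For $\varepsilon\ge1$ we have $n\le\min\{R\gamma,\varepsilon\}^2$. The bound then follows from (3.2) and (3.3).

Let $\varepsilon\le1$, so that $n=1$, and let $\Gamma$ denote the claimed order. Fix $i$ and $t$. We show that

$$\mathbb Ef(Z(p_i(t),t))\le J_0+C\Gamma.$$

**Step 1.** *Telescoping along the trajectory.*

Put $t_k=\max\{1,t-kg\}$ and $q_k=p_i(t_k)$. Let $k_0$ be the first index with $t_{k_0}=1$. Let $M_k(p)\in\mathbb R^2$ and $w_k(p)\in[0,1]^2$ be the conditional means and variances of $Z(p,t)$ given $\mathscr F_{t_k-1}$.

Write $\Psi(m,w)$ for the Gaussian average of $f$ with means $m$ and variances $w$. Both $q_k$ and $q_{k+1}$ are $\mathscr F_{t_k-1}$-measurable, and $q_{k_0}$ is deterministic. Therefore

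$$\mathbb Ef(Z(q_0,t))-J_0=\sum_{k<k_0}\mathbb E\big[\Psi(M_k(q_k),w_k(q_k))-\Psi(M_k(q_{k+1}),w_k(q_{k+1}))\big].$$

By (3.1) and the heat equation, $|\nabla\Psi|\le Ce^{C|m|}$. Apply (3.3) to the policy frozen at slot $t_k$ or $t_{k+1}$, and use Jensen's inequality. This shows that $M_k(q_k)$ and $M_k(q_{k+1})$ have uniformly bounded exponential moments. By Cauchy–Schwarz, the $k$-th term is at most

$$C\|M_k(q_k)-M_k(q_{k+1})\|_2+C\|w_k(q_k)-w_k(q_{k+1})\|_2.\tag{6.3}$$

Each conditional variance equals $1-\|\Pi_{t_k-1}Z^l(p,t)\|_2^2$, evaluated on the realized trajectories. Since $|q_k-q_{k+1}|\le2\varepsilon$, Lemma 2 bounds the second term of (6.3) by $Ce^{-k}\Delta(2\varepsilon)\le Ce^{-k}\Gamma$.

**Step 2.** *The conditional means.*

Write $M_k=\sum_{j=k}^{k_0-1}(M_j-M_{j+1})$, and condition on $\mathscr F_{t_{j+1}-1}$. Both $q_k$ and $q_{k+1}$ lie in the known disc of radius $\varrho=2(j+1)\varepsilon$ around $q_{j+1}$.

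For fixed $p,q$, the martingale

$$s\mapsto\mathbb E[Z^l(p,t)-Z^l(q,t)\mid\mathscr F_s]$$

has conditionally Gaussian increments. Their predictable variances add up to the squared projection in Lemma 2, which is bounded on every trajectory. Hence each coordinate of $M_j-M_{j+1}$ satisfies, conditionally, the hypothesis of (6.1) with the function $Ce^{-j}\Delta$.

- If $R\ge2$, take $\delta_0=\varepsilon$. Then $\Delta(2^{-m}\delta_0)\le2^{-m/2}\Gamma$ and $\Delta(2\varrho)\le4(j+1)\Gamma$.
- If $R=1$, take $\delta_0=\varepsilon/\min\{\gamma,1/\varepsilon\}$. Then $\Delta(2^{-m}\delta_0)\le2^{-m/2}\varepsilon$ and $\Delta(2\varrho)\le5(j+1)\varepsilon$.

In both cases, (6.1) bounds the $L^2$ norm of the oscillation on the disc by $C(j+1)^2e^{-j}\Gamma$. Summing over $j\ge k\ge0$ completes the proof. ■

#### 6.2.2 A Lemma on Binary Decisions

In all constructions below, the relays first travel to the center of the disc in Assumption 1, which we take as the origin. They then repeat a cycle that starts and ends there. By stationarity it suffices to analyze one cycle, and we count slots from its start. Put $\bar f(x)=\mathbb Ef(x,\chi)$. By (3.1), $\bar f'\ge\lambda\bar f$.

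Suppose a cycle makes $K$ decisions $b\in\{\pm1\}^K$ that determine all positions. Let $T_k^b$ be a fixed linear combination of the first coordinates of the observations collected before decision $k$, on the trajectory determined by $b$. It depends on $b$ only through $b_1,\dots,b_{k-1}$.

**Lemma 3 (Accumulating Small Advantages).** *Suppose that $T^b$ has covariance $\Sigma^b\preceq BI$ for every $b$. Then there is a causal rule for choosing decisions $\hat b$ with the following property. Let $x^b$ be a relay's position in slot $t$. If it depends only on $b_1,\dots,b_k$, and*

$$b_j\operatorname{Cov}(Z^1(x^b,t),T_j^b)\ge\theta\ge0\quad\text{for all }j\le k\text{ and all }b,$$

*then*

$$\mathbb Ef(Z(x^{\hat b},t))\ge J_0+ck\theta/\sqrt B.$$

*Proof.* Let $L^b$ be the lower Cholesky factor of $2BI-\Sigma^b$. Draw $\chi$ from the seed and put

$$\widetilde T^b=(T^b+L^b\chi)/\sqrt{2B}.\tag{6.4}$$

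For each $b$, this is a standard Gaussian vector. Its $k$-th coordinate depends on $b$ only through $b_1,\dots,b_{k-1}$. So the rule $\hat b_k=\operatorname{sign}\widetilde T_k^{\hat b}$ is causal. It does not involve $Z^2$.

Fix $b_1,\dots,b_k$ and let $\zeta_j=b_j\widetilde T_j^b$. These decisions are taken exactly when $\zeta_1,\dots,\zeta_k>0$. Write

$$X=Z^1(x^b,t)=\sum_{j\le k}c_j\zeta_j+\zeta_0,$$

where $\zeta_0$ is independent of $\zeta_1,\dots,\zeta_k$ and $c_j\ge\theta/\sqrt{2B}$. Conditionally on these decisions, $X$ has the same law as $X+2\sum_jc_j\max\{-\zeta_j,0\}$ has unconditionally.

For $h\ge0$ we have $\bar f(X+h)\ge(1+\lambda h)\bar f(X)$. The conditional mean reward is therefore at least

$$J_0+2\lambda\sum_{j\le k}c_j\,\bar f(-2)\,\mathbb P(\zeta_j\le-1,\ X\ge-2).$$

Each probability is at least $\mathbb P(\chi\le-1)-\mathbb P(\chi<-2)>1/8$. ■

#### 6.2.3 Proof of Theorem 1: Lower Bounds

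All motion here is along one line, identified with $\mathbb R$. For $\varepsilon\le1$ the order $\Gamma$ is bounded, so it suffices to prove $J\ge J_0+c\Gamma$.

**Case 1.** *$\varepsilon\le1$ and $R\ge2$.*

The cycle has six phases of $g$ slots each. In the first three, two groups of $\lfloor R/2\rfloor$ relays go to $\pm\varepsilon/2$, stay there, and return. Let $T$ be the difference between the two groups' averages of $Y^1$ during the stay. In the last three phases, all relays go to $b\varepsilon/2$, stay there, and return.

We have $\operatorname{Var}T\le C(\varepsilon+1/(R\gamma))$. For a slot $t$ in the last three phases, $\operatorname{Cov}(Z^1(x,t),T)$ equals

$$e^{-|x-\varepsilon/2|}-e^{-|x+\varepsilon/2|}$$

times a factor in $[e^{-12},1]$. It has the sign of $x$, and its absolute value is at least $c\varepsilon$ at $x=\pm\varepsilon/2$.

Apply Lemma 3 with $K=1$. No slot has mean reward below $J_0$. A sixth of the slots exceed $J_0$ by at least

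$$\frac{c\varepsilon}{\sqrt{\varepsilon+1/(R\gamma)}}\asymp\Gamma.$$

**Case 2.** *$\varepsilon\le1$ and $R=1$.*

*The schedule.* Put $\mu=\min\{\gamma,1/\varepsilon\}$ and $K=1+\lfloor\log_{64}\mu\rfloor$. Then $K4^{K-1}\le\sqrt\mu$. For $k\le K$, define

$$h_k=4^{K-k}\Big\lceil\frac\gamma{K4^{K-1}}\Big\rceil,\qquad L=4h_1,\qquad\alpha=a/8,\qquad A_k=\alpha h_k.$$

These satisfy $\gamma/K\le h_1\le2\gamma/K$ and $h_K\ge\gamma/\sqrt\mu\ge\sqrt\gamma$.

Start at $z_1=0$. Stage $k$ occupies a set $I_k$ of $L$ consecutive slots. In it, the relay is at $z_k+y_s$, where $y_s/\alpha$ repeats the following zigzag of period $4h_k$:

$$1,\dots,h_k,\dots,1,0,-1,\dots,-h_k,\dots,-1,0.$$

The relay then takes decision $b_k$ and moves in $2h_k$ slots to $z_{k+1}=z_k+2b_kA_k$. It stays at $z_{K+1}$ for $g$ slots. Finally, it returns through $z_K,\dots,z_1$ at speed $\alpha$.

The cycle lasts at most $21\gamma$ slots, and all positions are within $2\varepsilon/3$ of the origin. Since $2\sum_{j>k}A_j\le2A_k/3$, every position $x$ that depends on $b_k$ has $b_k(x-z_k)\ge0$. The holding position satisfies $A_k\le b_k(x-z_k)\le1$ for every $k$.

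*The statistics.* Let $\Lambda_k=h_k\sqrt{L/\gamma}$ and

$$T_k=\Lambda_k^{-1}\sum_{s\in I_k}\varphi^s\frac{y_s}{A_k}\,Y^1(s).$$

Fix $b$, and split $Y^1(s)$ into three parts: the noise, the difference $Z^1(z_k+y_s,s)-Z^1(z_k,s)$, and $Z^1(z_k,s)$.

The noise contributions are independent over $k$, with variances at most $\nu_1^2\gamma/h_k^2\le\nu_1^2$.

The second part contributes variance at most $2L^2A_k/\Lambda_k^2=\varepsilon L/(4h_k)$. The sum of these variances over $k$ is at most $\frac83\varepsilon\sqrt\mu\le3$. Its covariance matrix therefore has norm at most $3$.

For the third part, let $S_s$ be the partial sums of $y_s/A_k$ within $I_k$. They satisfy $|S_s|\le h_k$ and vanish at the end of the stage. Summation by parts turns this contribution into

$$\Lambda_k^{-1}\sum_{s\in I_k}S_s\varphi^s\big[Z^1(z_k,s)-\varphi Z^1(z_k,s+1)\big].$$

The fields $Z^1(\cdot,s)-\varphi Z^1(\cdot,s+1)$ are independent over $s$, with variance $1-\varphi^2\le2/\gamma$. These contributions are thus independent over $k$, with variances at most $2$.

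Altogether, $\Sigma^b\preceq CI$.

*The advantage.* Let $t$ be a slot after stage $k$, and let $d=b_k(x-z_k)\ge0$. Pairing opposite offsets gives

$$b_k\operatorname{Cov}(Z^1(x,t),T_k)=\frac{\varphi^t}{\Lambda_k}\sum_{s\in I_k:\,y_s>0}\frac{y_s}{A_k}\big(e^{-|d-y_s|}-e^{-d-y_s}\big)\ge0.$$

If $A_k\le d\le1$, the bracket is at least $2y_s/e$. Since $\varphi^t\ge e^{-21}$, the right side is then at least

$$cLA_k/\Lambda_k=c\alpha\sqrt{L\gamma}\ge c\varepsilon/\sqrt K.$$

By Lemma 3, no slot has mean reward below $J_0$. The holding slots, which are at least $1/21$ of the cycle, exceed $J_0$ by at least $c\varepsilon\sqrt K\asymp\Gamma$.

**Case 3.** *$\varepsilon\ge1$.*

Reducing the speed until $\varepsilon=1$ shows that $G^*\ge c$. It therefore suffices to prove $G^*\ge c\sqrt{\log M}-C$ when $M=\lfloor\min\{R\gamma,\varepsilon\}\rfloor$ is large.

Assign the sites $1,\dots,M$ to the relays, at most $g$ to each. Within $2g$ slots they can collect one measurement $T_j$ of $Y^1$ at each site $j$. The covariance matrix of $T$ has row sums at most $B=\nu_1^2+3$.

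Form $\widetilde T$ as in (6.4), and let $\hat\jmath$ be the index of its largest coordinate. All relays spend $g$ slots traveling to $\hat\jmath$, stay for $g$ slots, and spend $g$ slots returning.

In a holding slot $t$, we have $\operatorname{Cov}(Z^1(j,t),T_j)\ge e^{-10}$. The covariances with the other $T_l$ are nonnegative and sum to at most $2$.

Let $m_M=\mathbb E\max_j\widetilde T_j$, which is at least $c\sqrt{\log M}$. Given $\hat\jmath=j$, the mean of $\widetilde T_j$ is $m_M$. By symmetry, every other coordinate has mean $-m_M/(M-1)$. Regression on $\widetilde T$ gives

$$\mathbb EZ^1(\hat\jmath,t)\ge\frac{m_M}{\sqrt{2B}}\Big(e^{-10}-\frac2{M-1}\Big)\ge c\sqrt{\log M}.$$

Finally, $\bar f(x)\ge\bar f(0)(e^{\lambda x}-1)$ for all real $x$. Jensen's inequality yields

$$J\ge\tfrac15\bar f(0)\big(e^{c\sqrt{\log M}}-1\big).\qquad■$$

#### 6.2.4 Proof of Theorem 2

Put $\ell=\log n$ and $u_\pm=\sqrt{2\ell}\pm\ell^{-1/4}$. The claimed value is $C_\star e^{\lambda\sqrt{2\ell}}$.

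**Upper bound.** Lemma 1 gives, for $x\ge0$,

$$\mathbb P\big(|Z(p_i(t),t)|>u_++x\big)\le C(1+u_++x)^{15}e^{-\ell^{1/4}}e^{-x^2/2}.$$

Integrating shows that $\mathbb Ee^{\lambda|Z(p_i(t),t)|}\le(1+o(1))e^{\lambda u_+}$, uniformly over policies and slots. Now apply (3.2).

**The policy.** Take a square grid centered at the origin, with spacing $\ell$ and $\lfloor\varepsilon/\ell^4\rfloor$ points per side. Order its points along a snake path. Give each relay a run of at most $k=\lfloor\min\{\gamma,\varepsilon\}/\ell^5\rfloor$ consecutive points, so that

$$M=\min\{Rk,\lfloor\varepsilon/\ell^4\rfloor^2\}$$

distinct points are assigned. Since $\gamma\ge\ell^6$ and $\varepsilon\ge\sqrt n$, we have $cn/\ell^8\le M\le n$ for large $n$.

At each assigned point $x$, the relay averages $\lceil\ell^2\rceil$ observations to obtain $T(x)\in\mathbb R^2$. All relays then go to a maximizer $\hat x$ of $f(T(x))$, stay for $\lceil\gamma/\ell^2\rceil$ slots, and return to the origin.

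Testing takes at most $Ck\ell^2\max\{1,1/a\}\le C\gamma/\ell^3$ slots. All other travel also takes $O(\gamma/\ell^3)$ slots. The holding slots therefore form a fraction $1-o(1)$ of the cycle.

**Its performance.** Fix a holding slot $t$. The estimates below are uniform in this choice. Each coordinate of $T(x)-Z(x,t)$ has variance at most $C/\ell^2$. Since $M\le e^\ell$, a union bound gives

$$\max_x|T(x)-Z(x,t)|\to0\quad\text{in probability}.$$

The covariance matrix of $(Z^l(x,t))_x$ has off-diagonal row sums at most $Ce^{-\ell}\le\ell^{-2}$. By diagonal dominance, we can write $Z(x,t)$ as $\sqrt{1-\ell^{-2}}\,\chi_x$ plus a Gaussian remainder with coordinate variances $\ell^{-2}$. Here the $\chi_x$ are i.i.d. standard Gaussian vectors. Thus $\max_x|Z(x,t)-\chi_x|\to0$ in probability as well.

For each $x$,

$$\mathbb P\big(\chi_x^1\ge u_-,\ |\chi_x^2-y_*|\le1/\ell\big)\ge c\,\ell^{-3/2}n^{-1}e^{\ell^{1/4}}.$$

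Multiplied by $M$, this tends to infinity. So some $x$ satisfies both conditions with probability tending to $1$. The Lipschitz property of $\log f$ and the limiting equality in (3.2) now give

$$f(Z(\hat x,t))\ge(1-o(1))\,C_\star e^{\lambda\sqrt{2\ell}}$$

with probability tending to $1$. Rewards are nonnegative, so the lower bound follows. ■

### 6.3 Appendix C: Proofs / Section 4.4

#### 6.3.1 Proof of Theorem 3

Let $\bar A=\limsup_N\bar A_N$, which is finite, and let $B=\bar A^{1/2}$. By the averaged form of (3.3), it suffices to show that $\log\bar A\le C(1+\log R)$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_t]$ and $\langle U_t\rangle=\limsup_NN^{-1}\sum_{t\le N}\mathbb EU_t$. Fix a relay $i$ and define

$$x_t=Z(p_i(t),t),\qquad x_t^-=Z(p_i(t-1),t),\qquad d_t=f(x_t)-f(x_t^-),$$

$$V_t=\mathbb E_{t-1}f(x_t),\qquad U_t=\mathbb E_tf(x_t),\qquad I_t=\mathbb E_{t-1}d_t,\qquad D_t=\mathbb E_td_t.$$

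By (3.3), all moments used below are bounded in $t$, so boundary terms vanish in time averages. The averaged form of (3.3) gives, for each fixed $k$,

$$\langle e^{k|x_t|}+e^{k|x_t^-|}\rangle\le C_kB.\tag{6.5}$$

Let $Ph(z)=\mathbb Eh(\varphi z+\sqrt{1-\varphi^2}\,\chi)$. This is the Ornstein–Uhlenbeck semigroup at time $1/\gamma$. For every $\mathscr F_t$-measurable point $q$,

$$\mathbb E_th(Z(q,t+1))=\mathbb E_tPh(Z(q,t)).$$

Applying the generator and (3.1) gives $|Ph-h|(z)\le Ce^{C|z|}/\gamma$ for $h\in\{f,f^2\}$. Put

$$e_t=\frac C\gamma\,\mathbb E_t\big[e^{C|x_t|}+e^{C|x_t^-|}\big].$$

Comparing with staying still and with stepping back, (4.2) yields

$$0\le I_t\le V_t,\qquad|V_{t+1}-I_{t+1}-U_t|\le e_t,\qquad -D_t\le I_{t+1}+e_t.\tag{6.6}$$

By (6.5), Jensen and Cauchy–Schwarz,

$$\langle e_t(1+V_t+U_t+V_{t+1})\rangle\le CB/\gamma.$$

**Step 1.** *The improvements are small on average.*

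From (6.6),

$$V_{t+1}^2\ge V_{t+1}I_{t+1}+(V_{t+1}-I_{t+1})^2\ge V_{t+1}I_{t+1}+U_t^2-2U_te_t.$$

Also $\mathbb EU_t^2=\mathbb EV_t^2+\mathbb E(U_t-V_t)^2$. Telescoping gives

$$\langle V_tI_t\rangle+\langle(U_t-V_t)^2\rangle\le CB/\gamma.\tag{6.7}$$

Next, $V_t\le V_{t+1}+e_t+|U_t-V_t|$ and $I_{t+1}^2\le V_{t+1}I_{t+1}$. So (6.7) implies $\langle V_tI_{t+1}\rangle\le CB/\gamma$.

Since $\mathbb E_{t-1}D_t=I_t$, the last inequality of (6.6) gives

$$\mathbb E_{t-1}|D_t|\le I_t+2\mathbb E_{t-1}(I_{t+1}+e_t).$$

Therefore

$$\langle V_t|D_t|\rangle\le CB/\gamma.\tag{6.8}$$

**Step 2.** *Moves change the true reward very little.*

Given $\mathscr F_{t-1}$, the vector $x_t$ is Gaussian, with mean $m$ and independent coordinates of variances $\sigma_1^2,\sigma_2^2\le1$. By (3.1), $V_t\asymp f(m)$.

The two regression problems differ only in their noise variances. Writing each posterior variance as a minimum over linear estimators shows that $\sigma_2^2\le(\nu_2/\nu_1)^2\sigma_1^2$.

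Let $\zeta=(Y_i^1(t)-m^1)/\sqrt{\sigma_1^2+\nu_1^2}$. Gaussian integration by parts gives

$$\mathbb E_{t-1}[(U_t-V_t)\zeta]=\frac{\sigma_1^2}{\sqrt{\sigma_1^2+\nu_1^2}}\,\mathbb E_{t-1}\partial_1f(x_t)\ge c\sigma_1^2V_t.$$

By Cauchy–Schwarz and (6.7),

$$\langle V_t^2\sigma_1^4\rangle\le CB/\gamma.\tag{6.9}$$

Now introduce the $\mathscr F_t$-measurable variable

$$H_t=f(m)+\sum_{l=1}^2\partial_lf(m)\,e^{\nu_l^2/2}\sin\big(Y_i^l(t)-m^l\big),\qquad|H_t|\le CV_t.$$

Averaging over the noise in slot $t$ turns it into $f(m)+\sum_l\partial_lf(m)\sin(x_t^l-m^l)$. By Taylor's theorem, this differs from $f(x_t)$ by at most

$$Cf(m)|x_t-m|^2e^{C|x_t-m|}.$$

The conditional $L^2$ norm of this error is at most $CV_t\sigma_1^2$. The variable $d_t$ does not involve the noise in slot $t$, and $\mathbb E[d_tH_t]=\mathbb E[D_tH_t]$. Hence

$$\mathbb E[d_tf(x_t)]\le C\,\mathbb E[V_t|D_t|]+\tfrac14\mathbb Ed_t^2+C\,\mathbb E[V_t^2\sigma_1^4].$$

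Insert this into the identity

$$d_t^2=2d_tf(x_t)+f(x_t^-)^2-f(x_t)^2.$$

The last two terms telescope up to small errors, because $\mathbb Ef(x_t^-)^2\le\mathbb Ef(x_{t-1})^2+\mathbb Ee_{t-1}$. With (6.8) and (6.9), we obtain

$$\langle d_t^2\rangle\le CB/\gamma.\tag{6.10}$$

**Step 3.** *Entering new ground changes the true reward.*

Let $\tau_t^2$ be the variance of the first coordinate of $x_t$ given $\mathscr F_{t-1}$ and $x_t^-$. It is a function of the trajectories. Condition also on the second coordinate of $x_t$. Gaussian integration by parts and (3.1) show that the remaining variance of $f(x_t)$ is at least $c\tau_t^2$ times its conditional second moment. By (6.10),

$$\langle\tau_t^2f(x_t)^2\rangle\le CB/\gamma.\tag{6.11}$$

For $1\le s<t$, define

$$h_{s,t}=\min\Big\{1,\ \operatorname{dist}\big(p_i(t),\{p_j(s'):j\le R,\ s\le s'<t\}\big)\Big\}.$$

We claim that

$$\tau_t^2\ge\frac c\gamma\sum_{s=\max\{1,t-g\}}^{t-1}h_{s,t}.\tag{6.12}$$

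First consider a spatial field $W$ with covariance $e^{-|p-q|}$. We use Pitt's argument for local nondeterminism [14]. Suppose the points $q_k$ are at distance at least $h\in(0,1]$ from $p$. Let $\psi$ be a fixed smooth bump supported in the open unit disc, with $\psi(0)=1$, and put $\psi_h(x)=\psi((x-p)/h)$. For any weights $w_k$, Fourier inversion and Cauchy–Schwarz give

$$1=\Big(\psi_h(p)-\sum_kw_k\psi_h(q_k)\Big)^2\le C\operatorname{Var}\Big(W(p)-\sum_kw_kW(q_k)\Big)\int\frac{|\hat\psi_h|^2}{\hat k}\,d\omega.$$

The integral is at most $C/h$. So the variance of $W(p)$ given the $W(q_k)$ is at least $ch$.

Now fix the trajectories, and write

$$Z^1(\cdot,t)=\varphi^tZ^1(\cdot,0)+\sqrt{1-\varphi^2}\sum_{s=1}^t\varphi^{t-s}W_s,$$

with independent copies $W_s$ of $W$. Reveal $Z^1(\cdot,0)$, $W_t$ and all the noise. For each $s<t$, also reveal $W_s$ at the points $p_j(s')$ with $s\le s'<t$.

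This determines the first coordinates of all past observations and of $x_t^-$. It leaves a variance of at least $c(1-\varphi^2)\sum_s\varphi^{2(t-s)}h_{s,t}$ at $p_i(t)$. Since $\varphi^{2g}\ge e^{-4}$, this proves (6.12).

**Step 4.** *The explored area is bounded.*

Restore the relay index, and fix a level $u\ge1$. For $s\ge1$, build the union defining $A(s)$ by adding discs in time order.

The discs of slot $s$ cover area at most $\pi R$. The disc of relay $i$ in a later slot $t$ adds at most $\pi h_{i,s,t}$. Those discs with $|x_{i,t}|>u$ lie in the $3\times3$ blocks around the squares counted by $\mathcal N_i(s+g,u)$. Thus

$$A(s)\le\pi R+\pi\sum_i\sum_{t=s+1}^{s+g}h_{i,s,t}\mathbf 1\{|x_{i,t}|\le u\}+9\sum_i\mathcal N_i(s+g,u).$$

By (3.1), $\mathbf 1\{|x|\le u\}\le Ce^{Cu}f(x)^2$. Average over $s$, and use (6.12), (6.11) and Lemma 1. This gives

$$\bar A\le\pi R+CRe^{Cu}\bar A^{1/2}+CR\,\vartheta(u)\,\bar A.$$

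Choose $u=C'\sqrt{1+\log R}$, with $C'$ large enough that the last coefficient is at most $1/2$. Since $\bar A\ge1$, it follows that $\bar A^{1/2}\le CRe^{Cu}$. Hence $\log\bar A\le C(1+\log R)$, as required. ■

## References

[1] D. S. Kalogerias and A. P. Petropulu, "Spatially controlled relay beamforming: 2-stage optimal policies," arXiv:1705.07463, 2017.

[2] D. S. Kalogerias and A. P. Petropulu, "Mobile beamforming & spatially controlled relay communications," arXiv:1603.04834, 2016.

[3] A. Dimas, D. S. Kalogerias and A. P. Petropulu, "Cooperative beamforming with predictive relay selection for urban mmWave communications," arXiv:1907.12616, 2019.

[4] S. Evmorfos, K. I. Diamantaras and A. P. Petropulu, "Reinforcement learning for motion policies in mobile relaying networks," *IEEE Trans. Signal Processing*, vol. 70, 2022.

[5] I. Bogunovic, J. Scarlett and V. Cevher, "Time-varying Gaussian process bandit optimization," *AISTATS*, 2016.

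[6] A. Bardou and P. Thiran, "Asymptotic performance of time-varying Bayesian optimization," arXiv:2505.13012, 2025.

[7] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

[8] W. Choi and J. G. Andrews, "The capacity gain from intercell scheduling in multi-antenna systems," *IEEE Trans. Wireless Communications*, vol. 7, 2008.

[9] A. M. Hein, D. R. Brumley, F. Carrara, R. Stocker and S. A. Levin, "Physical limits on bacterial navigation in dynamic environments," arXiv:1512.04217, 2015.

[10] R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider and R. Mann, "Bayesian optimal active search and surveying," *ICML*, 2012.

[11] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapters 5 and 13.

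[13] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005, Chapter 6.

[14] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana Univ. Math. J.*, vol. 27, 1978.
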